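\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}_{\mathrm{cvx}}}
\newcommand{\Fn}{\mathcal{F}_{\mathrm{nc}}}
\newcommand{\Comp}{\mathsf{T}}

\title{\Large\bf Complexity Bounds for Multiobjective Optimization\\ with a Hidden Strongly Convex Scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many first-order oracle calls are needed to find an $\varepsilon$-Pareto stationary point of $m$ objectives with $L$-Lipschitz gradients when some convex combination of them, unknown to the method, is $\mu$-strongly convex. With known weights the cost is of order $S=\sqrt{\kappa}\log(1/\varepsilon)$, where $\kappa=L/\mu$. Not knowing the weights \emph{multiplies} this cost, even though each call returns all $m$ values and gradients. At high accuracy we prove: (i) for convex objectives the complexity is $\Theta(\min\{\sqrt m,\kappa\log m\}\,S)$, so accelerated descent on the plain average is optimal exactly when $\sqrt m=O(\kappa\log m)$; (ii) for nonconvex objectives it is $\Theta(\min\{m\log\kappa,\kappa^2\log m\}\,S)$, except that our bounds differ by at most a factor $\log\kappa$ when $m=\kappa^{2+o(1)}$; (iii) oblivious span methods need $\Theta(\sqrt m\,S)$ calls in the first case and have no linear rate in the second. The lower bounds in (i) and (ii) hold for all randomized methods. They come from a localized lifting that attaches a separate hard scalar instance to every small cell of weights.
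\end{abstract}

\section{Introduction}

In multiobjective optimization (MOO) one seeks a good trade-off among objectives $f_1,\dots,f_m$. First-order methods are usually judged by the Pareto stationarity gap
\[
\cG(x)=\min_{\lambda\in\Delta^m}\|\nabla f_\lambda(x)\|,\qquad f_\lambda=\sum_{i=1}^m\lambda_if_i ,
\]
where $\Delta^m$ is the unit simplex. A method succeeds as soon as it nearly solves \emph{one} scalarization $f_\lambda$, and it may choose which.

Sampaio \cite{Sampaio} studied the oracle complexity of this task. For objectives that are all $L$-smooth and $\mu$-strongly convex he obtained the order $\sqrt\kappa\log(1/\varepsilon)$. The lower bound lifts one hard scalar function into every objective, and the upper bound runs accelerated gradient descent (AGD) on an arbitrary scalarization. All weights are equally good in both arguments, so the result does not depend on $m$, and nothing is gained by comparing the objectives.

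\paragraph{Why the choice of scalarization matters}
That upper bound uses the strong convexity of only one scalarization. This is a much weaker requirement. Each task of a multi-task problem may determine only part of the parameter while a suitable mixture determines all of it. Nonconvex objectives may also have a strongly convex mixture. In such problems the good weights are not given, and the standard methods can fail. A fixed scalarization may be ill-conditioned or nonconvex. Multiobjective steepest descent may be sublinear: if $f_1(x)=x^4/12$ and $f_2(x)=(x+1)^2/2$ on $[0,1]$, unit steps from $x=1$ give a gap of order $t^{-3/2}$ after $t$ steps. We therefore ask:
\begin{center}
\emph{Is Pareto stationarity as easy as the best-conditioned scalarization?}
\end{center}
One might expect that the weights can be learned once, at a cost independent of $\varepsilon$, after which AGD runs at full speed. We show that this is impossible, and we find the best linear rate that can be guaranteed.

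\paragraph{Contributions}
Let $G$ bound the initial gradients, and let $\varepsilon/G$ be polynomially small in $m\kappa$. The table gives the complexity in units of $S=\sqrt\kappa\log(G/\varepsilon)$. Its first row is the setting of \cite{Sampaio}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Objectives & Oblivious span & All first-order methods\\
\midrule
all strongly convex & $1$ & $1$\\
convex, some $f_\lambda$ strongly convex & $\sqrt m$ & $\min\{\sqrt m,\ \kappa\log m\}$\\
nonconvex, some $f_\lambda$ strongly convex & no linear rate & $\min\{m\log\kappa,\ \kappa^2\log m\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}[leftmargin=1.5em,itemsep=0.3em]
\item \textbf{A localized lifting.} We construct instances in which progress made for one weight vector is useless for distant ones, and a bad weight vector is recognized only after about $S$ calls have been spent on it (Theorem~\ref{thm:lift}).
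\item \textbf{Tight bounds for convex objectives.} The second row holds up to universal constants for every $m$. While $\sqrt m=O(\kappa\log m)$, no weighting scheme improves the worst-case order of uniform weights. For larger $m$, multiplicative reweighting is optimal and the exponent of $\kappa$ is $3/2$.
\item \textbf{Linear rates for nonconvex objectives.} Adaptive methods still converge linearly, and for large $m$ the optimal exponent of $\kappa$ is $5/2$. Two objectives already cost an extra factor $\Theta(\log\kappa)$. The last entry of the table is tight up to constants outside the window $m=\kappa^{2+o(1)}$, and up to $O(\log\kappa)$ inside it.
\item \textbf{A separation of algorithm classes.} Oblivious span methods have optimal order for a single strongly convex objective. Here they are slower than adaptive methods by an unbounded factor (Theorem~\ref{thm:obl}).
\end{itemize}

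\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the problem and algorithm classes. Section~\ref{sec:lower} develops the lifting and derives the lower bounds. Section~\ref{sec:upper} gives the algorithms and compares the rates. Section~\ref{sec:concl} lists what remains open. Two technical lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Oracle lower bounds}
The scalar complexity $\sqrt\kappa\log(1/\varepsilon)$ and the tridiagonal chain behind it are due to Nemirovski and Yudin \cite{NY} and Nesterov \cite{Nesterov}. To treat randomized methods we use randomly rotated chains that are flat near the origin, as do Woodworth and Srebro \cite{WS} and Carmon, Duchi, Hinder and Sidford \cite{CDHS20}. The order $\sqrt{m\kappa}\log(1/\varepsilon)$ also occurs for finite sums \cite{WS}, but for a different reason: there a call returns one gradient, whereas here it returns all $m$. Our bisection lists are a form of Littlestone's mistake trees \cite{Littlestone}. Random $0/1$ matrices were used by Klein and Young \cite{KY} to prove iteration lower bounds for packing and covering.

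\paragraph{Multiobjective methods and the choice of weights}
Multiobjective steepest descent \cite{FS} converges linearly when every objective is strongly convex \cite{FVV}, and scaled and accelerated variants improve the rate \cite{CTY}. Experiments in \cite{Kurin,Xin} question whether adaptive weights are better than fixed ones in multi-task learning. Two papers are closest to our setting. Efroni et al.\ \cite{Efroni} obtain rates governed by the curvature of the best weighting, assuming that all objectives share a minimizer. Jambulapati et al.\ \cite{JLMSST} find a well-conditioned nonnegative combination of given positive semidefinite matrices with about $\kappa^{3/2}$ matrix--vector products. For explicit convex quadratics this makes the cost of the weights additive. Our algorithms combine the ``convex until proven guilty'' test of Carmon et al.\ \cite{CDHS17} with multiplicative updates \cite{Littlestone} or the center-of-gravity method \cite{NY}.

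\paragraph{Our position}
We assume neither a common minimizer nor quadratic structure. The upper bounds are short combinations of known tools, and they look wasteful, since they discard all progress whenever the weights change. The main contribution is the lower bounds, which show that this waste cannot be avoided. They retain the quadratic anchors of the lifting in \cite{Sampaio}, but couple them to the hard variables. To our knowledge, the only lower bound previously available for these classes was the scalar one.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the coordinate vectors, and $\one$ for the all-ones vector. Logarithms are natural unless a base is shown. The constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are universal. For a differentiable function $f$ put
\[
D_f(x,x')=f(x')-f(x)-\ip{\nabla f(x)}{x'-x}.
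\]
We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz; then $|D_f(x,x')|\le\frac L2\|x'-x\|^2$. It is \emph{$\mu$-strongly convex} if $D_f(x,x')\ge\frac\mu2\|x'-x\|^2$ for all $x,x'$.

\subsection{Problem formulation}
The initial point is $x^{(0)}=0$, and the dimension $d$ is arbitrary.

\begin{definition}[Hidden strongly convex scalarization]
The class $\Fn$ consists of all tuples $(f_1,\dots,f_m)$ of $L$-smooth functions on $\R^d$ such that $\|\nabla f_i(0)\|\le G$ for all $i$, and $f_{\lambda^\star}$ is $\mu$-strongly convex for some $\lambda^\star\in\Delta^m$. The subclass $\Fc$ consists of the tuples in which every $f_i$ is convex.
\end{definition}

Throughout, $\kappa=L/\mu$ and $S=\sqrt\kappa\log(G/\varepsilon)$, and we assume
\begin{equation}\label{eq:regime}
m\ge2,\qquad \kappa\ge\kappa_0,\qquad 0<\varepsilon\le G\,(m\kappa)^{-42},
\end{equation}
where $\kappa_0\ge1000$ is a sufficiently large universal constant. We have not optimized the exponent $42$.

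\subsection{Oracle Model and Algorithm Classes}
A call at $x$ returns $(f_i(x),\nabla f_i(x))_{i=1}^m$. Methods know $m,L,\mu,G,\varepsilon$ and $d$, but not $\lambda^\star$.

\begin{definition}[First-order methods]
A \emph{first-order method} chooses each query, and its output $\hat x$, as a measurable function of a random seed and the earlier replies. The complexity $\Comp(\mathcal F)$ is the least $T$ such that some method with at most $T$ calls achieves $\cG(\hat x)\le\varepsilon$ with probability at least $2/3$ on every instance in $\mathcal F$.
\end{definition}

\begin{definition}[Oblivious span methods \cite{Sampaio}]
An \emph{oblivious span method} with $T$ steps sets $x^{(t)}=\sum_{j<t}\sum_{i}\beta^{(t)}_{i,j}\nabla f_i(x^{(j)})$, with coefficients that do not depend on the replies, and outputs $x^{(T)}$.
\end{definition}

\section{Oracle Complexity Lower Bounds}\label{sec:lower}

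Replacing $f_i(x)$ by $af_i(bx)$, and $\varepsilon$ by $ab\varepsilon$, changes $L$ and $G$ arbitrarily while preserving $\kappa$ and $G/\varepsilon$. In this section we therefore take
\[
L=8,\qquad G=2,\qquad \mu=\gamma:=8/\kappa .
\]

\subsection{A Localized Lifting Construction}

Think of a vector $c\in\R^m$ as listing the curvatures of the $m$ objectives along one direction. Then $f_\lambda$ has curvature $\ip\lambda c$ in that direction. We need random lists of such vectors. Any given weight vector should have a fair chance of seeing almost no curvature in the next entry, while one weight vector sees curvature $\gamma$ in all entries.

\begin{definition}[Curvature ladder]\label{def:ladder}
Let $\cC$ be $[0,1]^m$ or $[-1,1]^m$. A \emph{ladder of size $N$ in $\cC$} consists of an integer $p\ge0$ such that $2^p$ divides $N$, thresholds $\theta_0\ge\dots\ge\theta_p\ge0$, and mutually independent random lists indexed by $l=0,\dots,p$. List $l$ has $N_l=N2^{-l}$ entries, all in $\cC$. We require:
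\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item For every $u\in\Delta^m$, each entry $c$ of list $l$ satisfies $\ip uc\le\theta_l$ with probability at least $1/2$, conditionally on the earlier entries of that list.
\item With probability at least $3/4$, there is $\lambda^\star\in\Delta^m$ with $\ip{\lambda^\star}{c}\ge\gamma$ for all entries $c$ of all lists.
\item $\sum_{l<p}2^l\sqrt{\theta_l}+N\sqrt{\theta_p}\le\sqrt\gamma$.
\end{enumerate}
\end{definition}

\begin{theorem}[Localized lifting]\label{thm:lift}
Assume \eqref{eq:regime}, and let $1\le N\le m\kappa$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If there is a ladder of size $N$ in $[0,1]^m$, then $\Comp(\Fc)=\Omega(NS)$.
\item If there is a ladder of size $N$ in $[-1,1]^m$, then $\Comp(\Fn)=\Omega(NS)$.
\item In any case, $\Comp(\Fc)=\Omega(S)$.
\end{enumerate}
The hard instances have dimension at most $(G/\varepsilon)^3$.
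\end{theorem}

The variable will be $x=(u,z)$. The anchors $\frac12\|u-e_i\|^2$ force $u\approx\lambda$ wherever $\nabla f_\lambda$ is small, so the method must write its weights into $u$. Each small cell of values of $u$ switches on its own chain in $z$. The first $n\asymp S$ coordinates of a chain are the same for all objectives. Later coordinates take their curvature from the ladder, and reading an entry of list $l$ costs $2^ln$ calls.

\begin{proof}
Put
\[
B=(G/\varepsilon)^{1/14},\qquad n=\Big\lfloor\frac{\log B}{4\sqrt\gamma}\Big\rfloor,\qquad T=\Big\lfloor\frac{Nn}{32}\Big\rfloor .
\]
Then $\varepsilon=2B^{-14}$, and \eqref{eq:regime} gives $B\ge(m\kappa)^3$ and $n\ge32$. Hence $T\asymp NS$. Also $100T\le m\kappa^{3/2}\log B\le B$, so
\begin{equation}\label{eq:B}
B\ge100\max\{m,\kappa,T\}.
\end{equation}
We use \eqref{eq:B} freely, together with the scales
\[
r=B^{-2},\qquad \nu=B^{-3},\qquad \delta=B^{-10},\qquad \eta=B^{-15}.
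\]
We show that $T-1$ calls do not suffice. For (iii) take $N=1$ and $\cC=[0,1]^m$. Then $T<n$, and the argument below never consults a list.

\medskip\noindent\textbf{Step 1: Cells and cutoffs.}
For $j=0,\dots,m$, let grid $j$ consist of the open cubes of side $B^{-3}$ with vertices in $B^{-3}(\mathbb Z^m+\frac j{m+1}\one)$. A \emph{cell} is a cube of one of these grids that meets $\Delta^m$. There are finitely many cells, each has $\ell_1$-diameter at most $r$, and a point lies in at most one cell of each grid. Fix a point $u_Q\in Q\cap\Delta^m$ in each cell $Q$.

Let $\psi_Q:\R^m\to[0,1]$ be a product of $m$ one-dimensional $C^1$ piecewise quadratic bumps. Each bump vanishes outside the corresponding side of $Q$, equals $1$ at distance at least $B^{-4}$ inside it, and has first and second derivatives bounded by $2B^4$ and $4B^8$. We claim that
\begin{equation}\label{eq:core}
\text{for each $\lambda\in\Delta^m$, some cell $Q$ has $\psi_Q=1$ on $\{u:\|u-\lambda\|\le B^{-4}\}$.}
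\end{equation}
Indeed, parallel walls of the grids are at least $B^{-3}/(m+1)>4B^{-4}$ apart. So each of the $m$ coordinates of $\lambda$ is within $2B^{-4}$ of a wall of at most one grid. One of the $m+1$ grids has no such wall, and its cell containing $\lambda$ satisfies \eqref{eq:core}.

Let $Z=Z_0\oplus\dots\oplus Z_m$ be an orthogonal sum of spaces of dimension $D=\lceil B^{33}\rceil$. The instance lives on $\R^m\oplus Z$, whose dimension is at most $B^{34}\le(G/\varepsilon)^3$. Let $\omega:Z\to[0,1]$ be a $C^1$ radial cutoff with $\omega=1$ for $\|z\|\le1$, $\omega=0$ for $\|z\|\ge2$, $\|\nabla\omega\|\le2$, and $4$-Lipschitz gradient. Then $\chi_Q(u,z)=\psi_Q(u)\omega(z)$ satisfies
\begin{equation}\label{eq:chi}
\|\nabla\chi_Q\|\le B^5,\qquad \|\nabla^2\chi_Q\|\le B^9 .
\end{equation}
All functions in this proof have locally Lipschitz gradients. Hessian bounds are meant almost everywhere, which suffices for smoothness and strong convexity.

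\medskip\noindent\textbf{Step 2: The random instance.}
Let $\phi$ be the even function with $\phi(0)=0$ whose derivative on $[0,\infty)$ is continuous and is given as follows: it is $0$ on $[0,\eta]$, has slope $1$ on $[\eta,\eta+\delta]$, then has slope $-\nu$ until it returns to $0$, and stays $0$ afterwards. Thus
\begin{equation}\label{eq:phi}
0\le\phi\le\delta^2/\nu,\qquad|\phi'|\le\delta,\qquad-\nu\le\phi''\le1,\qquad|\phi'(s)-s|\le\eta\ \text{ for }|s|\le\delta .
\end{equation}

Draw the ladder. We define vectors $a_{Q,k}\in\cC$ for each cell $Q$ and $1\le k\le T$. For $k\le n$ put $a_{Q,k}=\gamma\one$. For $k>n$, let $l=l(k)$ be the largest $l\le p$ with $2^ln<k$. Say that an entry $c$ of list $l$ \emph{fits} $Q$ if $\ip{u_Q}c\le\theta_l+2r$. If no entry fits, put $a_{Q,k}=\gamma\one$. Otherwise take the first entry $c$ that fits, and let $a_{Q,k}$ be the point of the segment $[c,\gamma\one]$ closest to $c$ that has nonnegative inner product with $u_Q$. In this case
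\begin{equation}\label{eq:fit}
0\le\ip{u_Q}{a_{Q,k}}\le\theta_{l(k)}+2r .
\end{equation}

For each cell $Q$ of grid $j$, draw a uniformly random orthonormal system $v_{Q,1},\dots,v_{Q,T}$ in $Z_j$, independently of everything else. Write $y_{Q,k}=\ip{v_{Q,k}}z$ and $y_{Q,0}=\delta$, and define
\begin{align}
g_{Q,i}(z)&=\sum_{k=1}^T\Big[\phi(y_{Q,k-1}-y_{Q,k})+\big((a_{Q,k})_i-\gamma\big)\phi(y_{Q,k})\Big],\label{eq:g}\\
f_i(u,z)&=\frac12\|u-e_i\|^2+\frac{\gamma+2r}2\|z\|^2+\sum_Q\chi_Q(u,z)\,g_{Q,i}(z).\label{eq:f}
\end{align}

\medskip\noindent\textbf{Step 3: Smoothness and convexity.}
Fix $\lambda\in\Delta^m$ and put $g_{Q,\lambda}=\sum_i\lambda_ig_{Q,i}$. By \eqref{eq:phi},
\[
|g_{Q,\lambda}|\le3T\delta^2/\nu\le B^{-16},\qquad\|\nabla g_{Q,\lambda}\|\le4\delta\sqrt T\le B^{-9}.
\]
At most $m+1$ cells contain $u$. The product rule and \eqref{eq:chi} therefore give
\begin{gather}
\big\|\nabla f_\lambda(u,z)-\big(u-\lambda,\ (\gamma+2r)z\big)\big\|\le B^{-8},\label{eq:grad}\\
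\Big\|\nabla^2f_\lambda-\operatorname{diag}\Big(I,\ (\gamma+2r)I+\sum_{Q\ni u}\chi_Q\nabla^2g_{Q,\lambda}\Big)\Big\|\le(m+1)(2B^{-4}+B^{-7})\le\nu.\label{eq:hess}
\end{gather}
Suppose that $\ip\lambda{a_{Q,k}}\ge\alpha$ for all $Q$ and $k$, where $\alpha\in[-1,\gamma]$. The difference terms in \eqref{eq:g} have a total Hessian between $-4\nu I$ and $4I$. The other terms have a Hessian that is diagonal in the coordinates $y_{Q,k}$, with entries in $[\alpha-\gamma-2\nu,\,2]$. Hence
\begin{equation}\label{eq:hessg}
(\alpha-\gamma-6\nu)I\preceq\nabla^2g_{Q,\lambda}\preceq6I .
\end{equation}
The cells containing $u$ belong to different grids, so their Hessians act on orthogonal subspaces. Since $0\le\chi_Q\le1$, the sum in \eqref{eq:hess} obeys the same two bounds. As $7\nu\le2r$, we obtain
\[
\alpha I\preceq\nabla^2f_\lambda\preceq8I .
\]
Taking $\lambda=e_i$ and $\alpha=-1$ shows that $f_i$ is $8$-smooth. If $\cC=[0,1]^m$ we may take $\alpha=0$, so $f_i$ is convex. On the event in (L2) we may take $\lambda=\lambda^\star$ and $\alpha=\gamma$. Finally, \eqref{eq:grad} gives $\|\nabla f_i(0)\|\le2$. So the instance belongs to the required class with probability at least $3/4$.

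\medskip\noindent\textbf{Step 4: An idealized run.}
Consider a method with $T-1$ calls, and treat its output as a $T$-th query. We run it against a simulated oracle that exposes the random data gradually. The oracle keeps a counter $t_Q$, initially $0$, for each cell, and an exposed prefix, initially empty, of each list. On a query $(u,z)$ it does the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For each cell $Q\ni u$, it increases $t_Q$ by one and exposes $v_{Q,t_Q}$.
\item It goes, in a fixed order, through the pairs $(Q,l)$ with $Q\ni u$ and $t_Q=2^ln$. If no exposed entry of list $l$ fits $Q$, it starts a \emph{search}: it exposes further entries of list $l$, one at a time, until one satisfies $\ip{u_Q}c\le\theta_l$. If the list runs out first, the run is aborted.
\item It returns the values and gradients of \eqref{eq:f}, after deleting from each $g_{Q,i}$ the summands with $k>t_Q$.
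\end{enumerate}
If $n<k\le t_Q$, then by (b) an exposed entry of list $l(k)$ fits $Q$. So $a_{Q,k}$ is determined by exposed data and satisfies \eqref{eq:fit}. Consequently all replies, all queries, and all decisions about what to expose next depend only on the seed and the data already exposed.

\emph{The run is rarely aborted.} Suppose a search in list $l$ for the cell $Q$ ends with the entry $c$. Then $c$ fits every cell $Q'$ that meets $Q$, because $\|u_{Q'}-u_Q\|_1\le2r$. The cells that start searches in list $l$ are therefore pairwise disjoint. Each of them has received $2^ln$ queries, so there are at most $T/(2^ln)\le N_l/32$ such searches. In particular there are none unless $N_l\ge32$.

By (L1) and independence, each newly exposed entry ends its search with conditional probability at least $1/2$. If list $l$ runs out, then all $N_l$ entries have been exposed and at most $N_l/4$ of them have ended a search. By the Azuma--Hoeffding inequality this has probability at most $e^{-N_l/8}$. The probability of an abort is thus at most $\sum_{j\ge0}e^{-4\cdot2^j}<0.02$.

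\emph{Unexposed directions are rarely found.} Call a query $(u,z)$ \emph{lucky} if $\|z\|\le2$ and $|\ip{v_{Q,k}}z|\ge\eta/2$ for some cell $Q\ni u$ and some $v_{Q,k}$ that was unexposed before this query. Given the past, such a vector is uniform on the unit sphere of a subspace of dimension at least $D-T$. Hence $\E\ip{v_{Q,k}}z^2\le4/(D-T)$. By Markov's inequality and a union bound, some query is lucky with probability at most
\[
\frac{16(m+1)T^2}{\eta^2(D-T)}<0.01 .
\]

Let $\mathcal E$ be the event that there is no abort and no lucky query, so $\Pr(\mathcal E)\ge0.97$. On $\mathcal E$ every simulated reply equals the true one. Indeed, if $u\notin Q$ or $\|z\|>2$, then $\chi_Q$ and its gradient vanish at the query. Otherwise $|y_{Q,k}|<\eta/2$ for all $k\ge t_Q$, with the updated counter, so the deleted summands vanish near the query. By induction, the idealized and true runs coincide on $\mathcal E$.

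\medskip\noindent\textbf{Step 5: The gap at the output.}
Assume $\mathcal E$, and suppose that the last query $(u,z)$ satisfies $\|\nabla f_\lambda(u,z)\|\le\varepsilon$ for some $\lambda\in\Delta^m$. By \eqref{eq:grad},
\[
\|u-\lambda\|\le2B^{-8},\qquad\|z\|\le2B^{-8}/\gamma<1 .
\]
Let $Q$ be the cell given by \eqref{eq:core}. It contains $u$ and $\lambda$, and $\psi_Q=\omega=1$ near $(u,z)$. Let $t\ge1$ be the final value of $t_Q$. For $k\le t$ write $y_k=y_{Q,k}$ and $\alpha_k=\ip\lambda{a_{Q,k}}$. The last query is not lucky, so $|y_t|<\eta$.

The other cells containing $u$ have their chains in subspaces orthogonal to that of $Q$. So the components of $\nabla f_\lambda(u,z)$ along $v_{Q,1},\dots,v_{Q,t}$ form the gradient at $y=(y_1,\dots,y_t)$ of
\[
\Phi(y)=\frac{\gamma+2r}2\|y\|^2+\sum_{k=1}^t\big[\phi(y_{k-1}-y_k)+(\alpha_k-\gamma)\phi(y_k)\big],\qquad y_0=\delta .
\]
We have $\alpha_k=\gamma$ for $k\le n$. For $n<k\le t$, \eqref{eq:fit} and $\|\lambda-u_Q\|_1\le r$ give $-r\le\alpha_k\le\theta_{l(k)}+3r$. The computation leading to \eqref{eq:hessg}, with $\alpha=-r$, shows that $\Phi$ is strongly convex with modulus $r-6\nu\ge r/2$.

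Replacing $\phi(s)$ by $s^2/2$ turns $\Phi$ into the quadratic $\Psi$ of Lemma~\ref{lem:chain}, with $b_k=\alpha_k+2r$. The lemma applies with $\beta_k=\sqrt\gamma+3/B$ for $k\le n$ and $\beta_k=\sqrt{\theta_{l(k)}}+3/B$ for $k>n$. This sequence is nonincreasing because (L3) implies $\theta_0\le\gamma$. A level $l<p$ contains at most $2^ln$ indices, and level $p$ contains at most $T\le Nn$. So (L3) gives
\[
\sum_{k\le t}\beta_k\le2n\sqrt\gamma+3T/B\le\tfrac12\log B+0.03 .
\]
The minimizer $\bar y$ of $\Psi$ therefore satisfies $\bar y_t\ge\delta/(2B)=B^{-11}/2$. Its coordinates and their consecutive differences lie in $[0,\delta]$, so \eqref{eq:phi} gives $\|\nabla\Phi(\bar y)\|\le4\eta\sqrt t\le B^{-14}$. By strong convexity,
\[
\varepsilon\ge\|\nabla\Phi(y)\|\ge\frac r2\,|\bar y_t-y_t|-B^{-14}\ge\frac{B^{-13}}4-2B^{-14}>2B^{-14}=\varepsilon,
\]
a contradiction.

The method thus succeeds with probability at most $0.03$ over the instance and the seed. If it were correct on the class, Step 3 would make this probability at least $\frac34\cdot\frac23$. Hence the complexity is at least $T$.
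\end{proof}

\subsection{Convex MOO: A Tight Linear Rate}

With convex objectives the curvatures are nonnegative, and the uniform weights see at least $\gamma/m$ in every direction. The thresholds therefore cannot be zero. We use many levels, so that the smallest thresholds occur only in short lists that are expensive to read.

\begin{theorem}[Convex lower bound]\label{thm:cvx}
Under \eqref{eq:regime}, $\Comp(\Fc)=\Omega\big(\min\{\sqrt m,\ \kappa\log m\}\,S\big)$.
\end{theorem}

\begin{proof}
Let $N=2^p$, with $p\ge0$, be the largest power of two such that
\begin{equation}\label{eq:N}
N\le\min\Big\{\frac{\sqrt m}{72},\ \frac{\log m}{5000\gamma}\Big\}.
\end{equation}
If there is none, the claim follows from Theorem~\ref{thm:lift}(iii). Otherwise it suffices to construct a ladder of size $N$ in $[0,1]^m$. Put
\[
h_l=\min\{1,\,16\gamma N_l^{3/2}\},\qquad\pi_l=\frac{\gamma}{32\cdot16^{l}},\qquad\theta_l=\frac{32\gamma N_l^{3/2}}m+2\pi_l .
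\]
The thresholds decrease with $l$. Call list $l$ \emph{short} if $8\gamma N_l\le1$, and \emph{long} otherwise. All entries are drawn independently. An entry of a short list is $h_le_I$, with $I$ uniform in $\{1,\dots,m\}$. An entry of a long list has independent Bernoulli$(\pi_l)$ coordinates.

\smallskip\noindent\textbf{(L1).} For $u\in\Delta^m$, the mean of $\ip uc$ is $h_l/m$ or $\pi_l$. Both are at most $\theta_l/2$, so Markov's inequality applies.

\smallskip\noindent\textbf{(L2).} For each entry $h_le_I$ of a short list, place mass $\gamma/h_l$ on coordinate $I$. The total mass used is at most
\[
\sum_{l\ \mathrm{short}}\Big(\gamma N_l+\frac1{16\sqrt{N_l}}\Big)\le\frac14+\frac1{16(1-2^{-1/2})}<\frac12 .
\]
By Lemma~\ref{lem:cover}, with probability at least $3/4$ some $\lambda'\in\Delta^m$ satisfies $\ip{\lambda'}c\ge2\gamma$ for all entries of the long lists. Add $\lambda'/2$ to the masses above, and place the remaining mass anywhere. All entries are nonnegative, so the resulting vector is a valid $\lambda^\star$.

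\smallskip\noindent\textbf{(L3).} Using $N=2^p$ and $2^l=N/N_l$,
\[
\sum_{l=0}^p2^l\sqrt{\theta_l}\le N\sqrt{\frac{32\gamma}m}\sum_{l=0}^pN_l^{-1/4}+\frac{\sqrt\gamma}4\sum_{l\ge0}2^{-l}\le36N\sqrt{\frac\gamma m}+\frac{\sqrt\gamma}2\le\sqrt\gamma .\qedhere
\]
\end{proof}

\subsection{Nonconvex MOO with a Strongly Convex Scalarization}

With signed curvatures, a single list with threshold zero is enough. We use the following result of Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT}; see also \cite[Theorem~1.2]{GKKMR}. Here $B_q^k$ is the unit ball of $\ell_q^k$.

\begin{lemma}[Sign polytopes \cite{LPRT}]\label{lem:lprt}
There are universal constants $c_0\in(0,1]$ and $C_0\ge1$ such that, for all integers $k\ge1$ and $M\ge C_0k$, there exist $X_1,\dots,X_M\in\{-1,1\}^k$ with
\[
\operatorname{conv}\{\pm X_1,\dots,\pm X_M\}\supseteq c_0\big(B_\infty^k\cap\sqrt{\log(eM/k)}\,B_2^k\big).
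\]
\end{lemma}

\begin{theorem}[Nonconvex lower bound]\label{thm:nc}
Under \eqref{eq:regime},
\[
\Comp(\Fn)=\Omega\Big(\min\{m,\kappa^2\}\,\big(1+|\log(m/\kappa^2)|\big)\,S\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: A ladder from bisection.}
Suppose that $A\in[-1,1]^{k\times m}$ has rows $A_1,\dots,A_k$ and satisfies $A\Delta^m\supseteq[-\rho,\rho]^k$. Suppose also that $J=\lfloor\log_2(\rho\kappa/16)\rfloor\ge1$. Draw independent uniform signs $\sigma_{a,j}$ for $a\le k$ and $j\le J$, and put
\[
\tau_{a,j}=\rho\sum_{j'=1}^{j}2^{-j'}\sigma_{a,j'},\qquad c^{a,j}=\tfrac12\sigma_{a,j}\,(A_a-\tau_{a,j-1}\one)\in[-1,1]^m .
\]
List the vectors $c^{a,j}$ in lexicographic order, and take $p=0$ and $\theta_0=0$. Given the earlier signs, $c^{a,j}$ is symmetrically distributed, which proves (L1). Choose $\lambda^\star\in\Delta^m$ with $\ip{\lambda^\star}{A_a}=\tau_{a,J}$ for all $a$. Then
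\[
\ip{\lambda^\star}{c^{a,j}}\ge\frac\rho2\Big(2^{-j}-\sum_{j<j'\le J}2^{-j'}\Big)=\frac\rho2\,2^{-J}\ge\gamma,
\]
which proves (L2). Condition (L3) is trivial. This is a ladder of size $N=kJ$, and $N\le m\kappa$ whenever $k\le m$.

\medskip\noindent\textbf{Step 2: Choice of the matrix.}
Let $c_1=\min\{(c_0/32)^2,1/(3C_0)\}$, and take $\kappa_0^2\ge2/c_1$. For $1\le k\le c_1m$, apply Lemma~\ref{lem:lprt} with $M=\lfloor m/2\rfloor$. Use the vectors $\pm X_j$ as the columns of $A$, adding a zero column if $m$ is odd. This permits
\[
\rho=c_0\min\big\{1,\sqrt{\log(m/k)/k}\big\}.
\]

\emph{Case $m<1/c_1$.} Take instead $k=1$, $A=(1,-1,0,\dots,0)$ and $\rho=1$. Then $N\asymp\log\kappa$.

\emph{Case $1/c_1\le m\le\kappa^2$.} Take $k=\lfloor c_1m\rfloor$. Then $\rho\ge c_0/\sqrt k\ge32/\sqrt m$, so $J\ge\lfloor\log_2(2\kappa/\sqrt m)\rfloor\ge1$. Hence $N=\Omega\big(m(1+\log(\kappa^2/m))\big)$.

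\emph{Case $m>\kappa^2$.} Put $s=1+\log(m/\kappa^2)$ and $k=\lfloor c_1\kappa^2s/2\rfloor$. Then $1\le k\le c_1m$, and $m/k\ge2e^{s-1}/(c_1s)\ge e^{s/2}$. Hence $\rho\ge c_0/(\sqrt{c_1}\kappa)\ge32/\kappa$, so $J\ge1$ and $N=\Omega(\kappa^2s)$.

In each case Theorem~\ref{thm:lift}(ii) gives the claim.
\end{proof}

\subsection{Oblivious vs.\ Adaptive Methods}

An oblivious method commits to its weights in advance, so no localization is needed.

\begin{theorem}[Oblivious span lower bounds]\label{thm:obl}
Assume \eqref{eq:regime}. An oblivious span method that guarantees $\cG(x^{(T)})\le\varepsilon$ on $\Fc$ has $T=\Omega(\sqrt m\,S)$. One that guarantees this on $\Fn$ has $T=\Omega(\sqrt{G/\varepsilon})$.
\end{theorem}

\begin{proof}
We may assume $T\ge1$. For $c\in[-1,1]^m$, consider the $8$-smooth quadratics
\[
f_i(u,y)=\frac12\|u-e_i\|^2+\frac12\sum_{k=1}^{T+1}\big[(y_{k-1}-y_k)^2+c_iy_k^2\big],\qquad y_0=1 .
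\]
They satisfy $\|\nabla f_i(0)\|\le2$. Write $x^{(T)}=(u,y)$. Each step reaches at most one new coordinate of the chain, so $y_{T+1}=0$. By obliviousness, $u$ does not depend on $c$.

Let $\bar\lambda$ be the projection of $u$ onto $\Delta^m$, and choose $j$ with $\bar\lambda_j\le1/m$. For $\tau\in(0,1/4]$ put
\[
c=2\gamma(e_j-\bar\lambda_j\one)+2\tau\one .
\]
Then $c_j\ge\gamma$, so $f_j$ is $\gamma$-strongly convex. If $\tau=\gamma/m$, then $c\ge0$ and all objectives are convex. We claim that
\begin{equation}\label{eq:obl}
\cG(x^{(T)})\ge\tau e^{-4(T+1)\sqrt\tau}.
\end{equation}
Let $\lambda$ attain the gap. We may assume that the gap is at most $\tau$. Then $\|\bar\lambda-\lambda\|\le\|u-\lambda\|\le\tau$, so $b=\ip\lambda c\in[\tau,3\tau]$. The $y$-part of $f_\lambda$ is the $b$-strongly convex quadratic $\Psi$ of Lemma~\ref{lem:chain} with $b_k=b$. Hence $\|\nabla\Psi(y)\|\ge b\,\bar y_{T+1}$, and the lemma gives \eqref{eq:obl}.

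Taking $\tau=\gamma/m$ proves the first bound. Taking $\tau=(T+1)^{-2}$ proves the second.
\end{proof}

\section{Upper Bounds via Adaptive Scalarization and Rate Comparison}\label{sec:upper}

We return to general $L$, $\mu$ and $G$. The basic tool is a version of the observation in \cite{CDHS17} that AGD either converges or exhibits a violation of strong convexity. We include a proof.

\begin{lemma}[AGD with a certificate]\label{lem:agd}
Let $f$ be $L$-smooth with $\|\nabla f(0)\|\le G$, and let $0<\sigma\le L$ and $\varepsilon\le G$. Put $q=\sqrt{\sigma/L}$ and $n=\lceil q^{-1}\log(6LG^2/(\sigma\varepsilon^2))\rceil$. Starting from $x^0=v^0=0$, set for $0\le k<n$
\[
y^k=\frac{x^k+qv^k}{1+q},\qquad x^{k+1}=y^k-\frac{\nabla f(y^k)}L,\qquad v^{k+1}=(1-q)v^k+qy^k-\frac q\sigma\nabla f(y^k),
\]
and let $w=x^n-\nabla f(x^n)/L$. Then either $\|\nabla f(x^n)\|\le\varepsilon$, or two points $x,x'$ among the $2n+2$ points $x^k,y^k,w$ satisfy $D_f(x,x')<\frac\sigma2\|x'-x\|^2$.
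\end{lemma}

\begin{proof}
Suppose there is no such pair. Write $g_k=\nabla f(y^k)$ and $E_k=f(x^k)-f(w)+\frac\sigma2\|v^k-w\|^2$. Smoothness and the pairs $(y^k,x^k)$ and $(y^k,w)$ give
\begin{align*}
f(x^{k+1})-f(w)\le{}&(1-q)\big(f(x^k)-f(w)\big)+\ip{g_k}{y^k-(1-q)x^k-qw}\\
&-\frac{q\sigma}2\|y^k-w\|^2-\frac{\|g_k\|^2}{2L}.
\end{align*}
Convexity of the squared norm gives
\begin{align*}
\frac\sigma2\|v^{k+1}-w\|^2\le{}&\frac{(1-q)\sigma}2\|v^k-w\|^2-q\ip{g_k}{(1-q)v^k+qy^k-w}\\
&+\frac{q\sigma}2\|y^k-w\|^2+\frac{\|g_k\|^2}{2L}.
\end{align*}
The inner products cancel by the definition of $y^k$. Adding the two inequalities yields $E_{k+1}\le(1-q)E_k$.

Put $g=\|\nabla f(x^n)\|$. Smoothness gives $E_n\ge g^2/(2L)$, and the pair $(0,w)$ gives $E_0\le G\|w\|$. The pairs $(0,x^n)$ and $(x^n,0)$ give $\sigma\|x^n\|\le G+g$, so $\|w\|\le(G+2g)/\sigma$. Therefore
\[
g^2\le\frac{2L}\sigma e^{-qn}G(G+2g)\le\frac{\varepsilon^2}3+\frac{2\varepsilon g}3,
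\]
which forces $g\le\varepsilon$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under \eqref{eq:regime}, deterministic methods find a point with $\cG(x)\le\varepsilon$ within the following numbers of calls:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $O(\sqrt m\,S)$ on $\Fc$, by an oblivious span method;
\item $O(\kappa\log m\cdot S)$ on $\Fc$;
\item $O(\kappa^2\log m\cdot S)$ on $\Fn$;
\item $O(m\log\kappa\cdot S)$ on $\Fn$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} The average $\frac1m\sum_if_i=\frac1mf_{\lambda^\star}+\frac1m\sum_i(1-\lambda_i^\star)f_i$ is $(\mu/m)$-strongly convex. Apply Lemma~\ref{lem:agd} to it with $\sigma=\mu/m$. The second alternative cannot occur. Querying $y^0,\dots,y^{n-1}$ and returning $x^n$ is an oblivious span method.

\medskip
The other methods work in rounds. In each round, choose $\lambda\in\Delta^m$, apply Lemma~\ref{lem:agd} to $f_\lambda$ with $\sigma=\mu/2$, and query all $2n+2=O(S)$ points. If $\|\nabla f_\lambda(x^n)\|\le\varepsilon$, stop. Otherwise take a violating pair $x,x'$ and compute
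\[
c_i=\frac{2D_{f_i}(x,x')}{L\|x'-x\|^2},\qquad i=1,\dots,m .
\]
Then $c\in[-1,1]^m$, with $c\ge0$ if the objectives are convex, and
\begin{equation}\label{eq:cut}
\ip\lambda c<\frac1{2\kappa},\qquad\ip{\lambda^\star}c\ge\frac1\kappa .
\end{equation}
It remains to bound the number $J$ of failed rounds.

\medskip\noindent\textbf{(b) and (c)} Start with $W=\one$. Use $\lambda=W/\sum_iW_i$, and after a failure replace each $W_i$ by $W_i(1+sc_i)$. The quantity
\[
P=\log\sum_iW_i-\sum_i\lambda_i^\star\log W_i
\]
is nonnegative and starts at $\log m$. By \eqref{eq:cut}, a failure increases its first term by at most $s/(2\kappa)$.

For (b) take $s=1$. Since $\log(1+t)\ge t\log2$ on $[0,1]$, each failure decreases $P$ by at least $(\log2-\frac12)/\kappa$. So $J\le6\kappa\log m$.

For (c) take $s=1/(4\kappa)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, each failure decreases $P$ by at least $s/(2\kappa)-s^2=1/(16\kappa^2)$. So $J\le16\kappa^2\log m$.

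\medskip\noindent\textbf{(d)} Start with $K=\Delta^m$. Use the centroid $\lambda$ of $K$, and after a failure intersect $K$ with $\{\lambda':\ip{\lambda'-\lambda}c\ge0\}$. By \eqref{eq:cut} this is a proper half-space of the affine hull of $\Delta^m$, and it contains $(1-\frac1{4\kappa})\lambda^\star+\frac1{4\kappa}\Delta^m$. By Gr\"unbaum's theorem \cite{Grunbaum}, a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. Hence $(1-1/e)^J\ge(4\kappa)^{-(m-1)}$, and $J\le3m\log(4\kappa)$.
\end{proof}

\begin{corollary}[Rate comparison]\label{cor:main}
Assume \eqref{eq:regime}. For convex objectives,
\[
\Comp(\Fc)\asymp\min\big\{\sqrt{m\kappa},\ \kappa^{3/2}\log m\big\}\,\log\frac G\varepsilon .
\]
For nonconvex objectives, put $U=\min\{m\sqrt\kappa\log\kappa,\ \kappa^{5/2}\log m\}\log(G/\varepsilon)$. Then $\Comp(\Fn)=O(U)$ and $\Comp(\Fn)=\Omega(U/\log\kappa)$. If $m\le\kappa^{2-\zeta}$ or $m\ge\kappa^{2+\zeta}$ for some $\zeta\in(0,1]$, then $\Comp(\Fn)=\Omega(\zeta U)$.
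\end{corollary}

\begin{proof}
The first statement combines Theorem~\ref{thm:cvx} with Theorem~\ref{thm:upper}(a),(b). The bound $O(U)$ is Theorem~\ref{thm:upper}(c),(d). The ratio of $U$ to the lower bound of Theorem~\ref{thm:nc} is
\[
O\Big(1+\frac{\log\kappa}{1+|\log(m/\kappa^2)|}\Big).
\]
To see this, use the first term of $U$ when $m\le\kappa^2$ and the second otherwise.
\end{proof}

\section{Conclusion}\label{sec:concl}

One strongly convex scalarization is enough for linear convergence of the Pareto stationarity gap, even when it is unknown and the objectives are nonconvex. The rate, however, is not that of the scalarization. In the worst case a method learns that its weights are bad only after it has spent on them a constant fraction of a full accelerated run. The cost of finding the weights therefore multiplies the cost of optimizing. For convex objectives this identifies the point at which adaptive weights start to improve on uniform ones, namely $\sqrt m\asymp\kappa\log m$.

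Three questions remain. For nonconvex objectives with $m=\kappa^{2+o(1)}$, our bounds differ by up to a factor $\log\kappa$. The lower bounds require $\varepsilon/G$ to be polynomially small in $m\kappa$, and we do not know the complexity at moderate accuracy. Finally, the hard instances have rapidly varying Hessians, so it is natural to ask whether Lipschitz Hessians make the cost of the weights additive.

\appendix
\section{Derivations of the Auxiliary Results}

\subsection{Decay along a chain with varying curvature}

\begin{lemma}\label{lem:chain}
Let $y_0>0$, $\frac32\ge\beta_1\ge\dots\ge\beta_t\ge0$ and $0\le b_k\le\beta_k^2$. The minimizer $\bar y\in\R^t$ of
\[
\Psi(y)=\frac12\sum_{k=1}^t\big[(y_{k-1}-y_k)^2+b_ky_k^2\big]
\]
satisfies $y_0\ge\bar y_1\ge\dots\ge\bar y_t\ge y_0\exp\big(-2\sum_{k=1}^t\beta_k\big)$.
\end{lemma}

\begin{proof}
Put $s_{t+1}=0$ and $s_k=b_k+s_{k+1}/(1+s_{k+1})$. Define $\bar y_0=y_0$ and $\bar y_k=\bar y_{k-1}/(1+s_k)$ for $1\le k\le t+1$. Then $\bar y_{t+1}=\bar y_t$, and for $k\le t$,
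\[
\bar y_{k-1}-\bar y_k=s_k\bar y_k=b_k\bar y_k+(\bar y_k-\bar y_{k+1}).
\]
These equations say that $\nabla\Psi(\bar y)=0$. If $s_{k+1}\le2\beta_k$, then
\[
s_k\le\beta_k^2+\frac{2\beta_k}{1+2\beta_k}\le2\beta_k,
\]
because $\beta_k\le\frac32$. Backward induction gives $0\le s_k\le2\beta_k$ for all $k$. The claim follows from $1+s_k\le e^{2\beta_k}$.
\end{proof}

\subsection{Covering the long lists}

\begin{lemma}\label{lem:cover}
In the proof of Theorem~\ref{thm:cvx}, with probability at least $3/4$ there is $\lambda'\in\Delta^m$ with $\ip{\lambda'}c\ge2\gamma$ for every entry $c$ of every long list.
\end{lemma}

\begin{proof}
We may assume that a long list exists. Then \eqref{eq:N} gives $m\ge72^2$ and $\gamma>1/(8N)\ge9/\sqrt m$.

Arrange the entries of the long lists as the rows of a matrix. There are at most $2N$ rows; let $l_a$ be the index of the list containing row $a$. The columns $\xi^1,\dots,\xi^m$ are independent. Their common law $P$ is the product of the Bernoulli$(\pi_{l_a})$ laws. Let $P'$ be the product of Bernoulli$(8\gamma)$ laws on the same rows. Since $8\gamma/\pi_l=16^{l+2}$,
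\[
\frac{P'(\xi)}{P(\xi)}\le e^{H(\xi)},\qquad H(\xi)=\sum_a\xi_a(l_a+2)\log16 .
\]
Moreover,
\[
\E_{P'}H=\sum_{l\ \mathrm{long}}8\gamma N_l(l+2)\log16\le48\gamma N\log16\le134\gamma N .
\]
Conditioning on $\xi_a=1$ increases this mean by at most $(l_a+2)\log16$. This increase is at most $\E_{P'}H$, because $8\gamma N_{l_a}>1$. By \eqref{eq:N}, $\frac18\log m\ge536\gamma N$. Markov's inequality therefore gives
\[
P'\big(H\le\tfrac18\log m\ \big|\ \xi_a=1\big)\ge\tfrac12 .
\]

Let $w(\xi)=P'(\xi)/P(\xi)$ if $H(\xi)\le\frac18\log m$, and $w(\xi)=0$ otherwise. Then
\[
0\le w\le m^{1/8},\qquad\E_Pw\le1,\qquad\E_P[w(\xi)\xi_a]\ge4\gamma\quad\text{for every row }a .
\]
By Chebyshev's inequality, $\sum_iw(\xi^i)\le\frac32m$ except with probability at most $4m^{-7/8}$. By the multiplicative Chernoff bound, each row satisfies $\sum_iw(\xi^i)\xi^i_a\ge3\gamma m$ except with probability at most $\exp(-\gamma m^{7/8}/8)\le\exp(-m^{3/8})$. The total failure probability is at most
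\[
4m^{-7/8}+\sqrt m\,e^{-m^{3/8}}<\tfrac14 .
\]
Outside the failure event, take $\lambda'_i$ proportional to $w(\xi^i)$.
\end{proof}

\end{document}
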